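\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tb}{\tilde\beta}
\newcommand{\One}{\texttt{LDP-Parity:1}}
\newcommand{\Two}{\texttt{LDP-Parity:2}}
\newcommand{\Refine}{\texttt{Refine}}

\begin{document}

\title{Sound Rank Aggregation under Local Differential Privacy:\\ Near-Tight Trade-offs with and without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In locally private rank aggregation, $n$ agents hold rankings of $m$ alternatives, and an untrusted curator approximates the Kemeny consensus from $\epsilon$-private reports. We let an adversary, who sees the public randomness, take over a $\gamma$ fraction of the agents. We determine the best approximation ratio on worst-case profiles, with no additive error, up to factors in its excess over $1$ that are polylogarithmic in $m$ and $1/\gamma$. The result holds for $\epsilon\le1$ and large $m$, whenever $\alpha=\sqrt{m/n}/\epsilon$ and $\beta=\gamma/\epsilon$ are below an inverse polylogarithm. With one round of communication the best ratio is
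\[1+\widetilde\Theta\bigl(\min\{\alpha^{2/3},\alpha\sqrt m\}+\min\{\beta^{2/3},\beta m\}\bigr).\]
With two rounds it is $1+\widetilde\Theta(\alpha+\beta)$, and further rounds do not improve this rate. Each agent sends one bit per round. The protocols run in polynomial time if any fixed $\eta>0$ is added to the ratio. In particular, one round and $O(m\log^5m/\epsilon^2)$ agents give a polynomial-time approximation scheme. The earlier guarantee for such a scheme was nontrivial only from order $m^2/\epsilon^2$ agents, all of them honest.
\end{abstract}

\section{Introduction}

Rank aggregation turns the preferences of many agents into one ordering. Its standard objective, due to Kemeny, is the average number of pairwise disagreements with the agents. When preferences are sensitive and the curator is not trusted, local differential privacy (LDP)~\cite{Warner,KLNRS} has every agent randomize her own report. This costs accuracy. It also invites manipulation, because the curator must amplify the weak signal in each report, and forged reports are amplified too~\cite{Wang,CSU}.

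Yan, Li and Liu~\cite{YLL} introduced locally differentially private rank aggregation (LDP-RA). Their protocol \texttt{LDP-KwikSort} asks each agent for $K$ noisy pairwise comparisons, and they analyze it under the Mallows model. The first direction they leave open is the trade-off between soundness against strategic agents, usefulness and privacy. Later work~\cite{AGKM,HMSV} gave worst-case guarantees for honest agents, with an additive error polynomial in $m$.

We determine this three-way trade-off up to logarithmic factors, where soundness means accuracy under arbitrary behavior of $\gamma n$ agents. Let $1+\xi_k$ be the best Kemeny approximation ratio that a $k$-round $\epsilon$-LDP protocol can guarantee with probability $9/10$, and let $\xi_\infty=\inf_k\xi_k$. Section~\ref{sec:problem} gives the exact model. With $\ell=\lceil\log_2m\rceil$, put
\[
\alpha=\frac1\epsilon\sqrt{\frac mn},\qquad \beta=\frac\gamma\epsilon,\qquad
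\ta=\ell^{5/2}\alpha,\qquad \tb=\beta\sqrt{\ell\log(e/\gamma)},
\]
where $\tb=0$ if $\gamma=0$, and put
\[
\Psi(\alpha,\beta)=\min\{\alpha^{2/3},\alpha\sqrt m\}+\min\{\beta^{2/3},\beta m\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,m_0>0$ such that, if $m\ge m_0$, $0<\epsilon\le1$ and $\ta+\tb\le c$, then
\[
c\,\Psi(\alpha,\beta)\le\xi_1\le C\,\Psi(\ta,\tb),\qquad
c(\alpha+\beta)\le\xi_\infty\le\xi_2\le C(\ta+\tb).
\]
\end{theorem}

For $n\le m^4/\epsilon^2$ the one-round rate is simply $(\alpha+\beta)^{2/3}$. The theorem combines three contributions.
\begin{enumerate}
\item The protocol \One{} uses one round and one bit per agent (Theorem~\ref{thm:one}). For a small target $\xi$, it reaches ratio $1+\xi$ once $n\ge Cm\ell^5/(\epsilon^2\xi^3)$ and $\tb\le c\xi^{3/2}$. It runs in polynomial time for fixed $\xi$.
\item The protocol \Two{} uses a second bit to reach the rate $\ta+\tb$ (Theorem~\ref{thm:two}). Its first round locates a small set of pairs that nearly determines the optimum.
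\item We prove lower bounds for all one-round protocols and for all interactive protocols (Theorems~\ref{thm:agents} and~\ref{thm:attack}). Even with honest agents, the threshold number of agents for a small excess $\xi$ is $\widetilde\Theta(m\min\{m,1/\xi\}/(\epsilon\xi)^2)$ in one round, against $\widetilde\Theta(m/(\epsilon\xi)^2)$ in two. We also show that a constant ratio in one round requires $\gamma=O(\epsilon/\sqrt{\log m})$ (Theorem~\ref{thm:break}).
\end{enumerate}

The exponent $2/3$ has a simple source. Most agents may be evenly split on some adjacent pairs, so that a minority of about $\xi n$ agents decides those pairs. This minority can scramble groups of $1/\xi$ alternatives while changing the optimal cost by only a constant factor. A one-round protocol does not know which pairs are tied, so it must listen to the minority on all pairs within each group.

Section~\ref{sec:prelim} gives the background and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:protocol} presents the protocols, Section~\ref{sec:analysis} analyzes them, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} concludes.

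\section{Preliminaries}\label{sec:prelim}

Table~\ref{tab} lists the main notation. Throughout, $m\ge2$, $0<\epsilon\le1$ and $0\le\gamma\le1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\begin{table}[h]
\centering\small
\caption{Notations}\label{tab}
\begin{tabular}{l|l}\hline
$L_1,\dots,L_n$ & rankings of the agents (the profile)\\
$M=\binom m2$ & number of pairs of alternatives\\
$d(\sigma,\tau)$ & Kendall tau distance\\
$\sigma^*$, $\OPT$ & a Kemeny ranking and its cost\\
$z_\tau(\sigma)$ & indicator vector of the pairs on which $\sigma$ and $\tau$ disagree\\
$q_e$ & fraction of agents who disagree with $\tau$ on the pair $e$\\
$\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ & nuclear norm and operator norm\\\hline
\end{tabular}
\end{table}

\subsection{Rank Aggregation}

A ranking $\sigma$ assigns distinct positions $\sigma(v)\in[m]$ to the alternatives. Let $x(\sigma)\in\{0,1\}^M$ record its orientation of each pair. Then $z_\tau(\sigma)=x(\sigma)\oplus x(\tau)$ and $d(\sigma,\tau)=\|z_\tau(\sigma)\|_1$. A Kemeny ranking minimizes $\cost(\sigma)=\frac1n\sum_id(\sigma,L_i)$.

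We often fix a \emph{reference ranking} $\tau$. We then name the alternatives by their positions in $\tau$, and put
\[
q=\frac1n\sum_iz_\tau(L_i),\qquad G_p(\sigma)=\langle z_\tau(\sigma),\mathbf 1-2p\rangle\quad\text{for }p\in[0,1]^M.
\]
Thus $\cost(\sigma)-\cost(\tau)=G_q(\sigma)$.

Minimizing $\|z_\tau(\sigma)-p\|_1=\|p\|_1+G_p(\sigma)$ over $\sigma$ is the weighted feedback arc set problem with opposite weights summing to one. An \emph{$\eta$-solver} returns a $(1+\eta)$-approximate minimizer. Kenyon-Mathieu and Schudy~\cite{KMS} give a polynomial-time $\eta$-solver for every fixed $\eta>0$. Exhaustive search is a $0$-solver. We also use the Diaconis--Graham inequality $\sum_v|\sigma(v)-\tau(v)|\le2d(\sigma,\tau)$~\cite{DG}.

\subsection{Local Differential Privacy}

A protocol publishes its public randomness and then runs for finitely many rounds. An agent's message may depend on her ranking, the public randomness and all messages of earlier rounds. We take message sets to be finite for ease of notation. Given the public randomness, a partial or complete transcript $y$ has probability $\prod_if_i(y\mid L_i)$. Here $f_i(y\mid L)$ is the probability that agent $i$, holding $L$, sends her messages in $y$ when the others send theirs.

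\begin{definition}[$\epsilon$-LDP]
A protocol is $\epsilon$-LDP if $f_i(y\mid L)\le e^\epsilon f_i(y\mid L')$ for all $i,y,L,L'$ and all values of the public randomness.
\end{definition}

This includes protocols that divide the budget $\epsilon$ among several queries, as in~\cite{YLL}. \emph{Randomized response}~\cite{Warner} reports a bit truthfully with probability $e^\epsilon/(1+e^\epsilon)$ and flips it otherwise.

\subsection{Gaussian Estimates}

We use two standard facts~\cite{Ver}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2u}$ with probability at most $e^{-u}$. An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$.

\section{Related Work}\label{sec:related}

Hay, Elagina and Miklau~\cite{HEM} studied private Kemeny aggregation with a trusted curator. In the local model, Alabi, Ghazi, Kumar and Manurangsi~\cite{AGKM} obtained expected cost $(1+\eta)\OPT+O(m^3/(\epsilon\sqrt n))$. With interaction they obtained $(5+\eta)\OPT+\widetilde O(m^{2.5}/(\epsilon\sqrt n))$. Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath~\cite{HMSV} reduced the factor $5+\eta$ to $2$ and removed the interaction. Our guarantees are purely multiplicative and hold with high probability. Private ranking under statistical models of comparisons is treated in~\cite{XSC,CCW}.

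For the different task of publishing a winner, Hillebrand et al.~\cite{HMSV2} separate interactive from non-interactive LDP. Their lower bounds combine voters who carry data with voters who select the relevant comparison, and ours share this feature.

Wang et al.~\cite{Wang} studied soundness for positional voting. Cheu, Smith and Ullman~\cite{CSU} developed the general theory of manipulation in LDP. We use the stronger adversary of Acharya, Sun and Zhang~\cite{ASZ}. These papers do not treat the Kemeny objective.

Several of our tools have known origins.
\begin{itemize}
\item Sparse random parities as sketches of Hamming distance are due to Kushilevitz, Ostrovsky and Rabani~\cite{KOR}. Repeated improvement of a reference ranking follows Ailon, Begleiter and Ezra~\cite{ABE}.
\item Our randomizer is a public-coin form of that of Duchi, Jordan and Wainwright~\cite{DJW}. Its robustness (Lemma~\ref{lem:mean}) is proved along the lines of~\cite{CSU,ASZ}.
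\item Lemma~\ref{lem:disp} is related to the $3/4$-majority rule~\cite{BBN} and to the displacement bound of~\cite{KS}.
\item The lower bounds use a hidden matching~\cite{GKKRW}, Fisher information under LDP~\cite{BCO}, and the two-point contamination argument~\cite{CGR}.
\end{itemize}

\section{Sound Locally Private Rank Aggregation}\label{sec:protocol}

\subsection{Problem Formalization}\label{sec:problem}

In a \emph{$\gamma$-attack}, an adversary knows the profile and the public randomness, and sees the messages as they are produced. It may replace the messages of at most $\gamma n$ agents of its choice. A protocol \emph{has ratio $1+\xi$} if, for every profile and every $\gamma$-attack, its output satisfies
\[
\cost(\sigma)\le(1+\xi)\OPT
\]
with probability at least $9/10$. Both sides refer to the true rankings of all $n$ agents. In particular, a unanimous ranking must be recovered exactly. We let $\xi_k$ be the infimum of such $\xi$ over $k$-round $\epsilon$-LDP protocols, with no limit on computation.

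\subsection{Protocol Overview}

\One{} has an accuracy parameter $\xi\le\xi_0:=10^{-4}$ and uses the scales $R\in\{1,2,4,\dots,2^{2\ell}\}$. Let $\rho_R=e^{-\xi/R}$. For a reference $\tau$ and a scale $R$, define
\[
h_R(\tau)=\frac1n\sum_i\bigl(1-\rho_R^{\,d(L_i,\tau)}\bigr),\qquad
\tilde q=\frac1n\sum_i\rho_R^{\,d(L_i,\tau)}z_\tau(L_i).
\]
The vector $\tilde q$ discounts agents whose distance from $\tau$ is large compared with $R/\xi$, and $h_R(\tau)$ is the total discount.

One set of reports lets the curator estimate both quantities for references that it chooses afterwards. It improves $\tau$ using $\tilde q$, halves the scale, and repeats for as long as the discount stays small.

\subsection{Local Perturbation}

For each scale $R$, the public randomness contains $D=\operatorname{poly}(m/\xi)$ independent vectors $\omega^1,\dots,\omega^D\in\{\pm1\}^M$. Their coordinates are independent with mean $\rho_R$. Each vector defines a parity of pairwise comparisons, $\chi_\omega(L)=\prod_e\omega_e^{x_e(L)}$. Put
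\[
\Phi_R(L)=D^{-1/2}\bigl(\chi_{\omega^k}(L)\bigr)_{k\le D},\qquad
\Phi_0(L)=M^{-1/2}\bigl((-1)^{x_e(L)}\bigr)_e .
\]
Let $\Phi(L)$ be the concatenation of these $2\ell+2$ unit vectors, divided by $\sqrt{2\ell+2}$. Agent $i$ runs Algorithm~\ref{alg:local} with $\phi_i=\Phi(L_i)$. The vectors $g_i$ are independent.

\begin{algorithm}[h]
\caption{Local perturbation}\label{alg:local}
\begin{algorithmic}[1]
\Require a private unit vector $\phi_i$, a public standard Gaussian vector $g_i$, a budget $\epsilon$
\State Report $y_i\in\{\pm1\}$, the randomized response to $\operatorname{sign}\langle g_i,\phi_i\rangle$.
\end{algorithmic}
\end{algorithm}

From the possibly corrupted reports $y_i'\in\{\pm1\}$, the curator estimates $\mu=\frac1n\sum_i\phi_i$ by
\begin{equation}\label{eq:mu}
\hat\mu=\frac1{\kappa n}\sum_iy_i'g_i,\qquad \kappa=\sqrt{2/\pi}\,\tanh(\epsilon/2).
\end{equation}

\subsection{Post-processing}

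\paragraph{Estimation.}
Let $\hat\mu_0$ and $\hat\mu_R$ be the blocks of $\sqrt{2\ell+2}\,\hat\mu$. Put $t_e(\omega)=\rho_R(\omega_e-\rho_R)/(1-\rho_R^2)$. Let $T_{R,\tau}$ be the $M\times D$ matrix with entries $D^{-1/2}t_e(\omega^k)\chi_{\omega^k}(\tau)$. The curator uses
\[
\hat h_R(\tau)=1-\langle\Phi_R(\tau),\hat\mu_R\rangle,\qquad
\hat q_e=\begin{cases}(T_{R,\tau}\hat\mu_R)_e&\text{if }R/\xi\le M,\\[2pt]
\frac12\bigl(1-\sqrt M(-1)^{x_e(\tau)}\hat\mu_{0,e}\bigr)&\text{otherwise.}\end{cases}
\]

\paragraph{A norm for denoising.}
Single entries of $\hat q$ can be dominated by noise, so we fit valid weights in a weaker norm. Fix $\tau$ and let $i_j(v)=\lfloor(v-1)/2^j\rfloor$. The \emph{level} of a pair $u<v$ is the least $j\ge0$ with $i_{j+1}(v)-i_{j+1}(u)\le1$. There are at most $\ell$ levels.

At level $j$, the difference $i_j(v)-i_j(u)$ lies in $\{1,2,3\}$, and it is at least $2$ if $j\ge1$. Hence $v-u\ge2^j$. The pairs of level $j$ form disjoint \emph{blocks} $I\times I'$, where $I$ and $I'$ are fibers of $i_j$. There are at most $2m/2^j$ such intervals, and each occurs in at most six blocks.

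For $a\in\mathbb R^M$, let $N_j(a)=2^{j/2}\sum\|a_{I\times I'}\|_*$, summed over the blocks of level $j$. For any real $R\ge1$ and $w\in\mathbb R^M$, define
\begin{equation}\label{eq:norm}
\|w\|_{\tau,R}=\max\bigl\{\langle a,w\rangle:\ \|a\|_1\le R,\ \|a\|_2\le\sqrt R,\ N_j(a)\le17\ell\sqrt{mR}\ \text{ for all }j\bigr\}.
\end{equation}

The procedure $\Refine(\tau,R,\hat p)$ has two steps. It first finds the vector $p'\in[0,1]^M$ with $\|p'\|_1\le4R$ that minimizes $\|p'-\hat p\|_{\tau,R}$. It then returns the output of an $\eta$-solver on $p'$.

\begin{algorithm}[h]
\caption{Post-processing in \One}\label{alg:post}
\begin{algorithmic}[1]
\State $R\gets2^{2\ell}$; $\tau\gets$ any ranking
\Loop
\State Compute $\hat q$ for $(\tau,R)$, and let $\sigma\gets\Refine(\tau,R,\hat q)$
\State \textbf{if} $R=1$ or $\hat h_{R/2}(\sigma)>3\xi$ \textbf{then return} $\sigma$
\State $\tau\gets\sigma$; $R\gets R/2$
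\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Two-Round Solution}

Fix $\tau$. For a vector $r$ of nonnegative radii, let $H(r)$ be the graph of the pairs $\{u,v\}$ with $|u-v|\le\max\{r_u,r_v\}$. It has at most $2\|r\|_1$ edges. Let $H^+(r)=H(12\deg_{H(r)})$, where $\deg$ denotes the degree vector. Then
\begin{equation}\label{eq:Hplus}
|H^+(r)|\le96\|r\|_1 .
\end{equation}
For $p\in\mathbb R^M$, write $p(v,k)=\sum_{u:\,0<|u-v|\le k}p_{uv}$.

\begin{algorithm}[h]
\caption{\Two}\label{alg:two}
\begin{algorithmic}[1]
\State Run \One{} with budget $\epsilon/2$ and $\xi=\xi_0$. Keep $\tau,R,\hat q$ from its last iteration.
\State For each $v$, let $\hat r_v$ be the largest $k\in\{0,\dots,m\}$ with $\hat q(v,k)\ge k/16$.
\State Announce $\tau$ and $Q=H^+(\hat r)\cup\{\{1,2\}\}$.
\State Each agent runs Algorithm~\ref{alg:local} with budget $\epsilon/2$ on $|Q|^{-1/2}(1-2z_\tau(L_i)_e)_{e\in Q}$.
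\State Form $\hat\mu$ by~\eqref{eq:mu}. Set $\hat p_e=(1-\sqrt{|Q|}\,\hat\mu_e)/2$ on $Q$ and $\hat p_e=0$ elsewhere.
\State \Return $\Refine(\tau,|Q|,\hat p)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Privacy Guarantee}

\begin{theorem}
\One{} and \Two{} are $\epsilon$-LDP.
\end{theorem}
\begin{proof}
Fix the public randomness and the earlier messages. Each report is then a randomized response to one bit determined by the agent's ranking. The budgets of her reports sum to $\epsilon$.
\end{proof}

\subsection{Utility Guarantee}

\subsubsection{Analysis of \One}

\begin{theorem}\label{thm:one}
Let $0\le\eta\le1/40$ and $C_1\Psi(\ta,\tb)\le\xi\le\xi_0$, where $C_1$ is a large absolute constant. For every profile, with probability at least $1-1/(20m)$, the output of \One{} under every $\gamma$-attack satisfies
\[
\cost(\sigma)\le(1+2400\xi+16\eta)\OPT.
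\]
\end{theorem}

The proof uses five lemmas. The first bounds the combined effect of privacy noise and manipulation.

\begin{lemma}\label{lem:mean}
Fix unit vectors $\phi_1,\dots,\phi_n$ and a seminorm $\mathcal N\le\|\cdot\|_2$. Suppose that $\E\,\mathcal N(g)\le W$ for a standard Gaussian vector $g$, and let $u\ge1$. With probability at least $1-4e^{-u}$, every $y'$ that differs from $y$ in at most $\gamma n$ places gives
\[
\mathcal N(\hat\mu-\mu)\le\frac C\epsilon\Bigl(\frac{W+\sqrt u}{\sqrt n}+\gamma\sqrt{\log(e/\gamma)}\Bigr).
\]
\end{lemma}
\begin{proof}
Write $g_i=a_i\phi_i+g_i^\perp$ with $g_i^\perp\perp\phi_i$, and let the $a_i'$ be fresh standard normal variables. The bit $y_i$ is independent of $g_i^\perp$. So the vectors $g_i'=y_ig_i^\perp+a_i'\phi_i$ are independent standard Gaussians, and
\[
y_ig_i-\kappa\phi_i=g_i'+b_i\phi_i,\qquad b_i=y_ia_i-\kappa-a_i'.
\]
We have $\mathcal N(\sum_ig_i')\le\sqrt n(W+\sqrt{2u})$ except with probability $e^{-u}$.

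The $b_i$ are independent, centered and $O(1)$-subgaussian. Let $Y=\sum_ib_i\phi_i$ and $\lambda=c/n$ with $c$ small. For an independent Gaussian vector $g$, Jensen's inequality gives
\[
\E e^{\lambda\|Y\|_2^2/2}=\E e^{\sqrt\lambda\langle g,Y\rangle}
\le\E e^{C\lambda\sum_i\langle g,\phi_i\rangle^2}
\le\frac1n\sum_i\E e^{C\lambda n\langle g,\phi_i\rangle^2}\le2 .
\]
Hence $\mathcal N(Y)\le C\sqrt{nu}$ except with probability $2e^{-u}$.

Finally, $\sum_i(y_i'-y_i)g_i$ is twice a signed sum of at most $\gamma n$ of the $g_i$. There are at most $(2e/\gamma)^{\gamma n}$ such sums. Except with probability $e^{-u}$, all of them have seminorm at most $\sqrt{\gamma n}\bigl(W+\sqrt{2u+2\gamma n\log(2e/\gamma)}\bigr)$. Add the three bounds and divide by $\kappa n\ge c\epsilon n$.
\end{proof}

\begin{lemma}\label{lem:feat}
For a suitable $D=\operatorname{poly}(m/\xi)$, with probability at least $1-1/(100m)$, the following hold for all $R,\tau,L$, where $d=d(L,\tau)$:
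\[
|\langle\Phi_R(\tau),\Phi_R(L)\rangle-\rho_R^d|\le\frac\xi2,\qquad
\|T_{R,\tau}\Phi_R(L)-\rho_R^dz_\tau(L)\|_\infty\le\frac\xi2,\qquad
\|T_{R,\tau}\|_{\rm op}^2\le\frac R\xi .
\]
\end{lemma}
\begin{proof}
The quantity $\chi_\omega(\tau)\chi_\omega(L)$ is the product of $\omega_e$ over the $d$ pairs of disagreement, so its mean is $\rho_R^d$. Since $\E t_e=0$ and $\E[t_e\omega_e]=\rho_R$, we also have $\E[t_e\chi_\omega(\tau)\chi_\omega(L)]=\rho_R^dz_\tau(L)_e$.

The matrix $T_{R,\tau}T_{R,\tau}^\top=\frac1D\sum_kt(\omega^k)t(\omega^k)^\top$ does not depend on $\tau$. Its mean is the identity times $\rho_R^2/(1-\rho_R^2)\le R/(2\xi)$.

We have $|t_e|\le2R/\xi$, and there are $e^{O(m\ell)}$ scalar averages to control. By Hoeffding's inequality, a polynomial $D$ puts all of them within $\xi/(2M)$ of their means with the stated probability. The three bounds follow.
\end{proof}

\begin{lemma}\label{lem:norm}
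For all $\tau,\sigma$, $R\ge1$ and $w\in\mathbb R^M$:
\begin{enumerate}
\item[(a)] $\|w\|_{\tau,R}\le\min\{R\|w\|_\infty,\sqrt R\|w\|_2\}$;
\item[(b)] $|\langle z_\tau(\sigma),w\rangle|\le\max\{1,d(\sigma,\tau)/R\}\,\|w\|_{\tau,R}$;
\item[(c)] $\E\|Ag\|_{\tau,R}\le C\ell^2\sqrt{R\min\{m,R\}}\,\|A\|_{\rm op}$ for every matrix $A$ with $M$ rows and a standard Gaussian vector $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from~\eqref{eq:norm}.

For (b), consider any $a\times b$ submatrix of $(\mathbf 1[\sigma(u)>\sigma(v)])_{u,v}$. Split its ones according to the highest bit in which $\sigma(u)-1$ and $\sigma(v)-1$ differ. Each of the $\ell$ parts consists of all-ones rectangles with disjoint rows and disjoint columns. By Cauchy--Schwarz, each part has nuclear norm at most $\sqrt{ab}$. So the submatrix has nuclear norm at most $\ell\sqrt{ab}$.

Let $z=z_\tau(\sigma)$ and $d=d(\sigma,\tau)$, and fix a level $j$. Call $v$ \emph{moved} if $|\sigma(v)-v|\ge2^{j-1}$. By the Diaconis--Graham inequality, at most $4d/2^j$ alternatives are moved. Every inverted pair of level $j$ has a moved endpoint. Let $k_I$ count the moved alternatives in $I$. Splitting a block into its moved rows and the moved columns of its other rows gives
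\[
\|z_{I\times I'}\|_*\le\ell\,2^{j/2}(\sqrt{k_I}+\sqrt{k_{I'}}).
\]
Therefore
\[
N_j(z)\le6\ell\,2^j\sum_I\sqrt{k_I}\le6\ell\,2^j\sqrt{\frac{2m}{2^j}\cdot\frac{4d}{2^j}}\le17\ell\sqrt{md}.
\]
Also $\|z\|_1=d$ and $\|z\|_2=\sqrt d$. So the vectors $\pm z/\max\{1,d/R\}$ are feasible in~\eqref{eq:norm}, which proves (b).

For (c), adding an independent centered Gaussian vector turns $Ag$ into $\|A\|_{\rm op}$ times a standard one. By Jensen's inequality we may thus assume that $A$ is the identity. Part (a) gives the bound $CR\sqrt\ell$. For feasible $a$, we also have
\[
\langle a,g\rangle\le17\ell\sqrt{mR}\sum_j2^{-j/2}\max_{I\times I'\text{ of level }j}\|g_{I\times I'}\|_{\rm op}.
\]
The $j$th maximum has mean at most $2\cdot2^{j/2}+C\sqrt\ell$. So the sum has mean $O(\ell)$, which gives the bound $C\ell^2\sqrt{mR}$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\eta\le1$, and suppose that $p\in[0,1]^M$ satisfies $\|p\|_1\le4R$ and $\|p-\hat p\|_{\tau,R}\le\Delta$. Then $\sigma=\Refine(\tau,R,\hat p)$ satisfies
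\[
G_p(\sigma)\le\min G_p+80\Delta+4\eta R.
\]
\end{lemma}
\begin{proof}
The fitted vector has $\|p'-p\|_{\tau,R}\le2\Delta$. The solver's optimum is at most its value $\|p'\|_1\le4R$ at $\tau$. Hence $G_{p'}(\sigma)\le\min G_{p'}+4\eta R$. Also $\|z_\tau(\sigma)-p'\|_1\le8R$, so $d(\sigma,\tau)\le12R$.

A minimizer $\sigma'$ of $G_p$ has $G_p(\sigma')\le0$, so $d(\sigma',\tau)\le8R$. By Lemma~\ref{lem:norm}(b), $G_p$ and $G_{p'}$ differ by at most $48\Delta$ at $\sigma$ and by at most $32\Delta$ at $\sigma'$.
\end{proof}

Call $\tau$ \emph{$R$-central} if $h_R(\tau)\le4\xi$. This property depends on the profile but not on any randomness.

\begin{lemma}\label{lem:central}
Every $\tau$ satisfies $h_R(\tau)\le\xi\cost(\tau)/R$. If $\tau$ is $R$-central, then
\[
0\le q_e-\tilde q_e\le4\xi\ \text{ for all }e,\qquad\|\tilde q\|_1\le4R,\qquad d(\sigma^*,\tau)\le16R.
\]
Consequently there are at most $e^{C\ell\min\{m,R\}}$ rankings that are $R$-central.
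\end{lemma}
\begin{proof}
The first claim follows from $1-e^{-x}\le x$. By definition, $0\le q_e-\tilde q_e\le h_R(\tau)$. The inequality $xe^{-x}\le1-e^{-x}$ gives $\|\tilde q\|_1\le(R/\xi)h_R(\tau)$. Next,
\[
0\ge G_q(\sigma^*)\ge(1-8\xi)d(\sigma^*,\tau)-8R,
\]
which bounds the distance. At most $\min\{m!,(M+1)^{16R}\}$ rankings lie within distance $16R$ of $\sigma^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Condition on parities that satisfy Lemma~\ref{lem:feat}.

\emph{Accuracy of the estimates.} Apply Lemma~\ref{lem:mean} to the linear functional in $\hat h_R(\tau)$, with $W=1$ and $u=Cm\ell$. A union bound gives, for all $R$ and $\tau$,
\begin{equation}\label{eq:h}
|\hat h_R(\tau)-h_R(\tau)|\le\xi/2+C(\ta+\tb)\le\xi .
\end{equation}
The last step uses $\ta+\tb\le\Psi(\ta,\tb)$, which holds because the hypothesis forces $\ta,\tb\le1$.

Now let $\tau$ be $R$-central, and let $\bar q$ be the value of $\hat q$ when $\hat\mu$ is replaced by $\mu$. In the first case of the definition of $\hat q$, we have $\|\bar q-\tilde q\|_\infty\le\xi/2$. In the second case $\bar q=q$. In both cases,
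\begin{equation}\label{eq:bias}
\|\bar q-\tilde q\|_\infty\le4\xi,\qquad\|\bar q-q\|_\infty\le5\xi .
\end{equation}
Moreover $\hat q-\bar q=A(\hat\mu-\mu)$ for a matrix with $\|A\|_{\rm op}^2\le(2\ell+2)s$, where $s=\min\{R/\xi,M\}$.

Apply Lemma~\ref{lem:mean} to $\mathcal N(w)=\|Aw\|_{\tau,R}/\sqrt{(2\ell+2)sR}$. By Lemma~\ref{lem:norm} we may take $W=C\ell^2\sqrt{\min\{m,R\}}$. By Lemma~\ref{lem:central}, the choice $u=C\ell\min\{m,R\}$ pays for a union bound over all scales and all central references. We obtain
\begin{align*}
\frac{\|\hat q-\bar q\|_{\tau,R}}R
&\le C\ta\sqrt{\frac{s\min\{m,R\}}{mR}}+C\tb\sqrt{\frac sR}\\
&\le C\ta\min\{\xi^{-1/2},\sqrt m\}+C\tb\min\{\xi^{-1/2},m\}\le\xi
\end{align*}
when $C_1$ is large. With large constants in the choices of $u$, all these events hold together with probability at least $1-1/(20m)$. They hold for all attacks and all central references at once, so the adversary gains nothing by influencing $\tau$.

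\emph{One iteration.} Suppose that $\tau$ is $R$-central. By~\eqref{eq:bias} and Lemma~\ref{lem:norm}(a), $\|\hat q-\tilde q\|_{\tau,R}\le5\xi R$. Lemma~\ref{lem:central} gives $G_q(\sigma)\le G_{\tilde q}(\sigma)$ and $G_{\tilde q}(\sigma^*)\le G_q(\sigma^*)+128\xi R$. So Lemma~\ref{lem:refine} with $p=\tilde q$ yields
\begin{equation}\label{eq:step}
\cost(\sigma)\le\OPT+\lambda R,\qquad\lambda=600\xi+4\eta\le1/4 .
\end{equation}

\emph{The loop.} The first reference is central because $2^{2\ell}\ge M$. Each later reference is central by the test and~\eqref{eq:h}. If the loop stops with $R>1$, then $h_{R/2}(\sigma)>2\xi$, so $\cost(\sigma)>R$. Then~\eqref{eq:step} gives $R\le\frac43\OPT$. At termination, therefore,
\begin{equation}\label{eq:stop}
R\le4\OPT,\qquad\text{or}\qquad R=1\text{ and }\OPT<1/4 .
\end{equation}
In the first case, \eqref{eq:step} gives ratio $1+4\lambda$. In the second, $d(\sigma,\sigma^*)\le\cost(\sigma)+\OPT<1$, so $\sigma=\sigma^*$.
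\end{proof}

\subsubsection{Analysis of \Two}

\begin{theorem}\label{thm:two}
Suppose that $\ta+\tb+\eta\le c$. For every profile, with probability at least $1-1/(10m)$, the output of \Two{} under every $\gamma$-attack satisfies
\[
\cost(\sigma)\le\bigl(1+C(\ta+\tb+\eta)\bigr)\OPT.
\]
\end{theorem}

We first bound how far a Kemeny ranking can move an alternative.

\begin{lemma}\label{lem:disp}
Fix $\tau$, and suppose that $q_e\le1/4$ for every pair $e$ outside $H(r)$. Then $|\sigma^*(v)-v|\le3\deg_{H(r)}(v)$ for every $v$.
\end{lemma}
\begin{proof}
Let $W$ be the set of neighbors of $v$, and put $A=\{u<v\}\setminus W$ and $B=\{u\ge v\}\setminus W$. Take $u\in A$ and $u'\in B$. Then $u'-u\ge v-u>\max\{r_u,r_v\}$. If $u'\ne v$, then also $u'-u>u'-v>r_{u'}$. So $\{u,u'\}\notin H(r)$, and at least $3/4$ of the agents prefer $u$ to $u'$.

Suppose that more than $2|W|$ members of $A$ follow $v$ in $\sigma^*$. For a position $k$, put
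\[
F(k)=\tfrac12|\{u\in A:\sigma^*(u)\le k\}|-|\{u\in W:\sigma^*(u)\le k\}|.
\]
Let $k^*$ maximize $F$ on $[\sigma^*(v),m]$. Then $F(k^*)\ge F(m)>F(\sigma^*(v))$.

Move all members of $B$ in the segment $[\sigma^*(v),k^*]$ to the end of that segment, preserving the order within $B$ and within its complement. Passing a member of $A$ saves at least $1/2$, and passing a member of $W$ costs at most $1$. So a member of $B$ at position $k$ saves at least $F(k^*)-F(k)\ge0$, and $v$ saves a positive amount. This contradicts optimality.

Hence $\sigma^*(v)-1\ge|A|-2|W|\ge v-1-3|W|$. Reversing all rankings gives the other inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $t=\ta+\tb$. For small $c$, the proof of Theorem~\ref{thm:one} applies to the first round. So $\tau$ is $R$-central, and~\eqref{eq:bias} and~\eqref{eq:stop} hold with $\xi=\xi_0$.

\emph{The true radii.} Let $r_v$ be the largest $k\in\{0,\dots,m\}$ with $q(v,k)\ge k/8$. If $u<w<v$, a ranking that inverts $\{u,v\}$ also inverts $\{u,w\}$ or $\{w,v\}$. Hence $q(u,k)+q(v,k)\ge kq_{uv}$ for $k=v-u$. Every pair with $q_{uv}>1/4$ therefore lies in $H(r)$, and Lemma~\ref{lem:disp} applies.

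\emph{The estimated radii.} For $k\in\{0,\dots,m\}^m$, define $a_k$ by $\langle a_k,p\rangle=\sum_vp(v,k_v)$. Its entries lie in $\{0,1,2\}$, and $\|a_k\|_1\le2\|k\|_1$. Apply Lemma~\ref{lem:mean} with $W=1$ and $u=Cm\ell$, and take a union bound over $(R,\tau,k)$. Except with probability $1/(40m)$,
\[
|\langle a_k,\hat q-\bar q\rangle|\le Ct\sqrt{R\|k\|_1}\qquad\text{for all }k.
\]
Let $b_v=r_v$ if $r_v>\hat r_v$, and let $b_v=0$ otherwise. The definitions of $r$ and $\hat r$, together with~\eqref{eq:bias} and $\|\tilde q\|_1\le4R$, give
\begin{align*}
\|\hat r\|_1/16&\le\langle a_{\hat r},\hat q\rangle\le8R+8\xi_0\|\hat r\|_1+Ct\sqrt{R\|\hat r\|_1},\\
\|b\|_1/16&\le\langle a_b,q-\hat q\rangle\le10\xi_0\|b\|_1+Ct\sqrt{R\|b\|_1}.
\end{align*}
Thus $\|\hat r\|_1\le CR$ and $\|b\|_1\le Ct^2R$.

\emph{Coverage.} We have $H(r)\subseteq H(\hat r)\cup H(b)$. If $\sigma^*$ inverts $u<v$, then $v-u\le|\sigma^*(u)-u|+|\sigma^*(v)-v|$. By Lemma~\ref{lem:disp}, this is at most $12$ times the largest of the four degrees of $u$ and $v$ in $H(\hat r)$ and $H(b)$. So the pair lies in $H^+(\hat r)\cup H^+(b)$. By~\eqref{eq:Hplus}, $|Q|\le CR$, and $\sigma^*$ inverts at most $Ct^2R$ pairs outside $Q$.

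\emph{The second round.} Let $p$ equal $q$ on $Q$ and $0$ elsewhere, so that $\|p\|_1\le|Q|$. Use Lemmas~\ref{lem:mean} and~\ref{lem:norm} with $u=Cm\ell$, and take a union bound over all possible $(\tau,\hat r)$. Except with probability $1/(40m)$, this gives $\|\hat p-p\|_{\tau,|Q|}\le Ct|Q|$. Since $p\le q$, Lemma~\ref{lem:refine} and coverage give
\[
G_q(\sigma)\le G_p(\sigma)\le G_p(\sigma^*)+C(t+\eta)R\le G_q(\sigma^*)+C(t+\eta)R .
\]
This is~\eqref{eq:step} with $\lambda=C(t+\eta)\le1/4$. We conclude from~\eqref{eq:stop} as before.
\end{proof}

Taking $\eta=0$ in Theorems~\ref{thm:one} and~\ref{thm:two} proves the upper bounds in Theorem~\ref{thm:main}.

\subsection{Computational Complexity}

\paragraph{Running time.}
We count real arithmetic operations and Gaussian samples. Since $\xi\ge n^{-1/2}$, all vectors have dimension $\operatorname{poly}(m,n)$. The norm~\eqref{eq:norm} is the value of a semidefinite program. So the fitting step is a convex program, which can be solved to additive error $n^{-1/2}$ in polynomial time. The constants above leave room for this error. The remaining work is $O(\log m)$ calls to the solver. Both protocols therefore take polynomial time for every fixed $\eta>0$.

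\paragraph{Communication cost.}
Each agent sends one bit per round. The public randomness has polynomial size. The second round needs a broadcast of $(\tau,\hat r)$, which takes $O(m\log m)$ bits.

\section{Lower Bounds}\label{sec:lower}

For an agent and a transcript $y$, write $\underline f_y=\min_Lf(y\mid L)$. Privacy confines $f(y\mid L)$ to the interval $[\underline f_y,(1+2\epsilon)\underline f_y]$. Under every distribution of $L$, therefore,
\begin{equation}\label{eq:var}
\E f(y\mid L)\ge\underline f_y,\qquad\operatorname{Var}f(y\mid L)\le\epsilon^2\underline f_y^{\,2}.
\end{equation}
In one round we take $y$ to be the agent's own message, and then $\sum_y\underline f_y\le1$.

The instances for the next two theorems have a common form. There are $k$ disjoint pairs $e_1,\dots,e_k$, each adjacent in a base ranking. A \emph{regular} ranking differs from the base ranking only on these pairs. Given the parameters of the instance, the agents are independent and identically distributed. Each is an \emph{outlier} with probability $p\le1/200$, and otherwise holds a regular ranking. In every instance $\E\,\OPT\le2k$.

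The \emph{margin} of $e_j$ is the mean of an agent's orientation of $e_j$, coded as $\pm1$. Let $\nu_j$ be the empirical margin, and let $s_j$ be the orientation of $e_j$ in the output $\sigma$. If outliers are a minority, some regular ranking agrees with a weak majority on every pair. So by Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:excess}
\OPT\le200k\qquad\text{and}\qquad\cost(\sigma)-\OPT\ge\sum_j(-s_j\nu_j)_+ .
\end{equation}

\subsection{The Impact of the Number of Agents}

\begin{theorem}\label{thm:agents}
Let $m\ge m_0$ and $\alpha\le1$. Even without an attack, $\xi_\infty\ge c\alpha$ and $\xi_1\ge c\min\{\alpha^{2/3},\alpha\sqrt m\}$.
\end{theorem}

\begin{lemma}\label{lem:fisher}
In an instance as above, let $e_j$ have margin $\lambda\theta_j$, where $\theta$ is uniform on $[-\delta,\delta]^k$ and independent of the pairs. Let $I_j$ be the Fisher information of the transcript about $\theta_j$, given the pairs and the public randomness. If $\E\sum_jI_j\le k/(25\delta^2)$ and $\lambda\delta\ge8000/\sqrt n$, then the protocol has no ratio below $1+\lambda\delta/16000$.
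\end{lemma}
\begin{proof}
Let $\bar s_j(\theta)$ be the conditional mean of $s_j$. By Cauchy--Schwarz, $|\partial_j\bar s_j|\le\sqrt{I_j}$. Integration by parts gives
\[
\sum_j\E[\theta_js_j]=\sum_j\E\Bigl[\frac{\delta^2-\theta_j^2}2\,\partial_j\bar s_j\Bigr]
\le\frac{\delta^2}2\sqrt{k\,\E\textstyle\sum_jI_j}\le\frac{k\delta}{10}.
\]
So $\sum_j(-s_j\theta_j)_+$ has mean at least $k\delta/5$. It never exceeds $k\delta$, so it is at least $k\delta/40$ with probability above $1/6$.

By Markov's inequality, $\sum_j|\nu_j-\lambda\theta_j|\le100k/\sqrt n$ with probability at least $0.99$. Together with~\eqref{eq:excess}, this shows that with probability above $1/10$ the excess cost is at least $k\lambda\delta/80$ while $\OPT\le200k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agents}]
\emph{Any number of rounds.} Take $k=\lfloor m/2\rfloor$ fixed pairs and no outliers. Agent $i$ orients the pairs by independent signs $X_{ij}$ with means $\theta_j$. Let $\lambda=1$ and $\delta=\alpha/15$.

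Fix $\theta$ and the public randomness. The scores $S_{ij}=(X_{ij}-\theta_j)/(1-\theta_j^2)$ are centered and orthogonal, with variance at most $2$. The score of the transcript $y$ for $\theta_j$ is $\sum_iA_{ij}$, where
\[
A_{ij}=\E[S_{ij}\mid y]=\frac{\E[f_i(y\mid L_i)S_{ij}]}{\E f_i(y\mid L_i)}.
\]
The agents remain independent given $y$. Hence $\E[A_{ij}A_{i'j}]=\E[S_{ij}S_{i'j}]=0$ for $i\ne i'$. Bessel's inequality and~\eqref{eq:var} give $\sum_jA_{ij}^2\le2\epsilon^2$. Therefore $\sum_jI_j\le2n\epsilon^2\le k/(25\delta^2)$. Since $\alpha\ge\sqrt{m/n}$, Lemma~\ref{lem:fisher} applies when $m_0$ is large.

\emph{One round: the instance.} Let $B$ be the largest even integer that is at most $\min\{m,\max\{2,\alpha^{-2/3}\}\}$. Form $\lfloor m/B\rfloor$ groups of $B$ alternatives. All agents list the groups in the same order, followed by any remaining alternatives in a fixed order.

In each group, independently draw a uniform perfect matching. The matched pairs are $e_1,\dots,e_k$, with $k\ge m/4$. Choose a base ranking in which partners are adjacent. Regular agents orient the pairs by fair coins.

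Let $p=1/(100B)$. For a pair $e=\{u<v\}$, put $\psi_e(U)=\sin(2\pi(U_v-U_u))$. An outlier draws $U\in[0,1]^{2k}$ with density $\prod_j(1+\theta_j\psi_{e_j}(U))$ and sorts each group by $U$. Take $\delta=\min\{1,\alpha B^{3/2}\}$.

We have $\E\,\OPT\le k+pkB\le2k$. Since $2\int_0^1(1-x)\sin(2\pi x)\,dx=1/\pi$, the margin of $e_j$ is $\lambda\theta_j$ with $\lambda=p/\pi$.

\emph{One round: the information.} Fix the public randomness, an agent and a message $y$. Let $F(U)$ be her probability of sending $y$ when she sorts by $U$. This function does not depend on the matching.

Under the uniform measure, write the orthogonal Hoeffding decomposition $F=\sum_VF_V$. Here $F_V$ depends only on the coordinates in $V$ and integrates to zero in each of them. For $S\subseteq[k]$, the product $\psi_S=\prod_{j\in S}\psi_{e_j}$ is a function of this kind for $V=\bigcup_{j\in S}e_j$, and its norm is at most $1$. Hence $\langle F,\psi_S\rangle^2\le\|F_V\|_2^2$.

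The probability $P(y)$ of the message is $p\sum_S\langle F,\psi_S\rangle\prod_{j\in S}\theta_j$ plus a term that does not depend on $\theta$. The monomials in $\theta$ are orthogonal, and $\E\theta_j^2\le1/3$. Averaging over $\theta$ and the matching gives
\[
\E\sum_j(\partial_jP(y))^2\le p^2\sum_{r\ge1}\sum_{|V|=2r}r\,3^{1-r}\Pr[V\text{ is a union of matched pairs}]\,\|F_V\|_2^2 .
\]

Each coefficient of $\|F_V\|_2^2$ inside the sum is at most $4/B$, as three cases show.
\begin{itemize}
\item If $V$ meets some group in an odd number of elements, the probability is zero.
\item If $V$ meets some group in $2i$ elements with $0<i<B/2$, the probability is at most $\binom{B/2}i/\binom B{2i}\le1/\binom{B/2}i\le2/B$, and $r3^{1-r}\le1$.
\item Otherwise $V$ contains a whole group. Then $r\ge B/2$ and $r3^{1-r}\le2/r\le4/B$.
\end{itemize}
Now use~\eqref{eq:var}, divide by $P(y)\ge\underline f_y$, and sum over messages and agents:
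\[
\E\sum_jI_j\le\frac{4np^2\epsilon^2}B\le\frac k{25\delta^2}.
\]
Finally,
\[
\lambda\delta=\frac{\min\{1/B,\alpha\sqrt B\}}{100\pi}\ge c\min\{\alpha^{2/3},\alpha\sqrt m\}\ge c\sqrt{m/n}.
\]
So Lemma~\ref{lem:fisher} applies when $m_0$ is large.
\end{proof}

\subsection{The Impact of Manipulation}

\begin{theorem}\label{thm:attack}
Let $m\ge m_0$ and $\alpha,\beta\le1$. Then $\xi_\infty\ge c\beta$ and $\xi_1\ge c\min\{\beta^{2/3},\beta m\}$.
\end{theorem}

Let $(P_+,P_-)$ be a possibly random pair of distributions on rankings, independent of the public randomness. Draw a uniform sign, and then draw the agents independently from the corresponding distribution. An attack \emph{erases the sign} if the output agrees, with probability at least $0.99$, with a random ranking that is independent of the sign given $(P_+,P_-)$. The attack may use the sign and the pair, since for each fixed profile it is then an ordinary randomized attack.

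To erase the sign, it suffices to make the two transcript distributions equal while corrupting at most $\gamma n/100$ agents on average. By Markov's inequality, stopping at $\gamma n$ corruptions then changes the outcome with probability at most $0.01$.

\begin{lemma}\label{lem:erase}
In a one-round protocol, let $t_i$ be the total variation distance between agent $i$'s message distributions under $P_+$ and $P_-$, given this pair and the public randomness. If $\E t_i\le\gamma/100$ for all $i$, then some $\gamma$-attack erases the sign.
\end{lemma}
\begin{proof}
Call the two message distributions $Q_+$ and $Q_-$. Under the sign $\pm$, corrupt agent $i$ with probability $t_i/(1+t_i)$ and send a sample from $(Q_\mp-Q_\pm)_+/t_i$. Under either sign, her message has distribution $\max\{Q_+,Q_-\}/(1+t_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Assume $\beta>0$. We construct instances with $k=1$ and margin $\pm\zeta$ in which the sign can be erased.

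Such an instance forces an excess ratio of at least $c\zeta$. Indeed, if $\zeta<20/\sqrt n$, then $\zeta\le20\alpha$ and Theorem~\ref{thm:agents} suffices. Otherwise, by Chebyshev's inequality, the empirical margin has the right sign and size at least $\zeta/2$ with probability at least $0.99$. The output opposes the sign with probability at least $0.49$. So~\eqref{eq:excess} excludes every ratio below $1+\zeta/400$.

\emph{Any number of rounds.} Let $L^+$ and $L^-$ differ in one adjacent pair, and let $\zeta=\beta/100$. Each agent holds $L^+$ with probability $(1\pm\zeta)/2$ and otherwise holds $L^-$. Let $\bar f_i$ and $f_i'$ be half the sum and half the difference of $f_i(\cdot\mid L^+)$ and $f_i(\cdot\mid L^-)$. Privacy gives $|f_i'|\le\epsilon\bar f_i$. An honest agent contributes the factor $\bar f_i\pm\zeta f_i'$ to the probability of a transcript.

Corrupt each agent independently with probability $\gamma'=\gamma/100$, and let her follow
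\[
\bar f_i\mp\zeta\,\frac{1-\gamma'}{\gamma'}f_i' .
\]
This function of partial transcripts is nonnegative, because $\zeta/\gamma'=1/\epsilon$. It is an affine combination of two strategies. So it equals $1$ on the empty transcript, and its sum over her next message equals its previous value. Successive ratios therefore define a valid strategy. Averaged over corruption, her factor is $\bar f_i$ under either sign.

\emph{One round.} Use one group of $B=\min\{m,\lceil2\beta^{-1/3}\rceil\}$ alternatives, with all the others in a fixed order after it. Let $e$ be a uniform pair in the group. Regular agents orient $e$ by a fair coin. With probability $p=1/(100B^2)$ an agent is an outlier. She sorts the group by a vector $U$ with density $1\pm\delta\psi_e(U)$, where $\delta=\min\{1,\beta B^3/2\}$. Then $\E\,\OPT\le1+pB^2\le2$.

Let $F_y(U)$ be agent $i$'s probability of sending $y$ when she sorts by $U$. The $\binom B2$ functions $\psi_e$ are centered and orthogonal, with norm at most $1$. Bessel's inequality and~\eqref{eq:var} give
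\[
\E t_i=p\delta\,\E\sum_y|\langle F_y,\psi_e\rangle|\le\frac{2p\delta\epsilon}B\le\frac\gamma{100}.
\]
So Lemma~\ref{lem:erase} applies. The margin has size $\zeta=p\delta/\pi\ge c\min\{\beta^{2/3},\beta m\}$.
\end{proof}

Theorems~\ref{thm:agents} and~\ref{thm:attack} complete the proof of Theorem~\ref{thm:main}.

\subsection{The Breakdown Point}

\begin{theorem}\label{thm:break}
The following hold for every $n$.
\begin{enumerate}
\item[(a)] If a one-round $\epsilon$-LDP protocol has ratio $A\ge2$, then $\gamma\le C\epsilon\sqrt{\log A/\log m}$.
\item[(b)] Suppose that each agent answers $K$ public, non-adaptive pairwise queries, perturbing each answer independently with budget $\epsilon/K$. If $\gamma\ge100\epsilon/M$, then no post-processing has a finite ratio.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $b=\lceil100A\rceil$ and $h=\lfloor\log_bm\rfloor$. Lemma~\ref{lem:erase}, applied to two unanimous profiles, shows that $\gamma<100\epsilon$. This settles the case $h=0$, so assume $h\ge1$.

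For $0\le x<b^h$, let $L^x$ insert alternative $m$ after the first $x$ of $1,\dots,m-1$. Then $d(L^x,L^{x'})=|x-x'|$. Choose uniformly an index $j\in[h]$, a prefix of $j-1$ digits in base $b$, and two independent digits $a_+,a_-$. Let $P_\pm$ be uniform on the $L^x$ whose index begins with that prefix followed by $a_\pm$.

Reveal the digits of a uniform $x$ one at a time. By~\eqref{eq:var}, the $h$ martingale increments of $f(y\mid L^x)$ have total variance at most $\epsilon^2\underline f_y^{\,2}$. Hence $\E t_i\le\epsilon/\sqrt h$, and the sign can be erased if $\gamma\ge100\epsilon/\sqrt h$.

Under either sign $\OPT\le b^{h-j}$. So a successful output lies within distance $(A+1)b^{h-j}$ of the first ranking in the support. With probability at least $1-(4A+5)/b\ge0.93$, we have $|a_+-a_-|>2(A+1)$, and then these two balls are disjoint. Erasing the sign would limit the success probability to $0.58$. Thus $\gamma<100\epsilon/\sqrt h$, which gives the claim.

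(b) Choose a uniform pair $e$ and two unanimous profiles that differ only on $e$. Each query about $e$ adds at most $\epsilon/K$ to $t_i$, so $\E t_i\le\epsilon/M$. Apply Lemma~\ref{lem:erase} and note that $\OPT=0$.
\end{proof}

\subsection{Discussion}

Part (b) of Theorem~\ref{thm:break} covers the reports of \texttt{LDP-KwikSort} for every $K$, when the adversary sees the queries. Given enough agents, \One{} instead keeps a constant ratio whenever $\gamma\sqrt{\log(e/\gamma)}\le c\epsilon/\sqrt{\log m}$. By part (a), this is optimal for one round up to the factor $\sqrt{\log(e/\gamma)}$.

The results have some limits. The one-round attacks choose their agents after seeing the public randomness, although they need not see any honest message. We do not determine the one-round rate against an adversary who must choose earlier. Our polynomial-time guarantee includes a fixed loss $\eta$, while the vanishing rates of Theorem~\ref{thm:main} use an exact solver. The constants are not optimized, and we report no experiments.

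\section{Conclusion}\label{sec:conclusion}

In the range of Theorem~\ref{thm:main}, two quantities govern the trade-off between soundness, usefulness and privacy in LDP-RA: the privacy noise $\sqrt{m/n}/\epsilon$ and the amplified manipulation $\gamma/\epsilon$. Up to logarithmic factors, the best excess ratio with two or more rounds is their sum. With one round and $n\le m^4/\epsilon^2$, it is that sum to the power $2/3$. One bit per agent per round attains both rates.

Three questions remain: 1) the exact logarithmic factors; 2) the trade-off for large or personalized privacy budgets; 3) the one-round rate when the corrupted agents are fixed before the public randomness is drawn.

\end{document}
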